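# Convergence of Proximal Alternating Linearized Minimization Characterizes Tame Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Bolte, Sabach and Teboulle for proximal alternating linearized minimization (PALM) covers semi-algebraic problems. It still applies when certain transcendental functions are mixed into the data. We ask which functions may be mixed in, and give a complete answer for smooth ones. Let $\mathcal F$ be any family of $C^\infty$ functions. All bounded PALM sequences converge, on all problems assembled from $\mathcal F$ by semi-algebraic operations, if and only if the restrictions of the members of $\mathcal F$ to cubes generate an o-minimal structure. For such classes of problems, convergence, finite length, the Kurdyka-Łojasiewicz property and o-minimality are therefore equivalent. When they fail, there is one objective in the class on which the plain gradient method has a divergent bounded sequence for every step size.

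**Key words:** Alternating minimization, gradient method, Kurdyka-Łojasiewicz property, o-minimal structure, theorem of the complement.

**Mathematics Subject Classification (2020):** 90C26, 65K05, 03C64, 14P10, 37N40.

## 1 Introduction

Optimization models are usually assembled from a few special functions, such as a loss, a link function or a penalty, by means of algebraic operations and constraints. A convergence theorem is most useful when it applies to everything that can be assembled in this way. A well-known instance concerns the problem

$$(M)\qquad \text{minimize}_{x,y}\ \Psi(x,y):=f(x)+g(y)+H(x,y),$$

with $f,g$ lower semicontinuous and $H$ smooth. Bolte, Sabach and Teboulle [8] proved that every bounded sequence generated by their algorithm PALM has finite length, provided that $\Psi$ has the Kurdyka-Łojasiewicz (KL) property. This covers all semi-algebraic data. They also observed that the $\ell_p$ norm with irrational $p$, which is not semi-algebraic, can be combined with arbitrary semi-algebraic data at no cost [8, Example 5.3]. That observation suggests the question studied here.

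*Which functions can be combined freely with semi-algebraic data without ever destroying the convergence of PALM?*

One sufficient condition is classical. Functions definable in an o-minimal structure are KL functions, by Kurdyka [12] and Bolte *et al.* [5]. This fact underlies the analysis of descent methods in [2, 3, 8] and in recent works such as [10, 13]. In the other direction, there are hand-made smooth functions with nonconvergent descent trajectories [1, 17], and Bolte and Pauwels [7] obtained convex counterexamples for several methods. These examples show that some hypothesis is needed, but they do not identify it.

For a single function, the KL property was characterized in [6] through the lengths of *piecewise* subgradient curves, which are allowed to jump. Convergence of the actual iterates is much weaker. The gradient method converges on every convex function with a Lipschitz gradient and a minimizer, although such a function need not be KL [6]. One might therefore expect a convergence theory for ingredients far more general than the o-minimal ones.

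We show that for smooth ingredients there is no such theory. To our knowledge, this is the first converse to the o-minimal convergence theorems. Three features deserve mention.

First, very little is assumed about the class of problems. O-minimality constrains every set obtained from the ingredients by any number of projections and complements. Our objectives use no such operation on the ingredients, and they neither differentiate them nor compose them with one another. They are semi-algebraic functions of the variable and of finitely many values of the ingredients at affine arguments. The gap is bridged by Wilkie's theorem of the complement [20] and a finite difference argument.

Secondly, the counterexample cannot be designed around a spiral chosen in advance. What we extract from the failure of o-minimality is a function with infinitely many small peaks, at unknown locations and with no path joining them. The main construction converts *any* such function into an objective with a divergent gradient sequence. It uses no nonsmoothness, no ties in a proximal map and no large steps.

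Thirdly, convergence improves itself. If the gradient method converges on the smooth models built from a family, then PALM has finite length on all the nonsmooth ones, and on many models outside the original class.

**Outline of the paper.** Section 2 recalls PALM and makes the question precise. Section 3 proves the characterization (Theorem 3.1) and a version for nonsmooth ingredients under stronger closure assumptions. Section 4 draws consequences for the assembly of models. The results quoted from o-minimal geometry are stated in the Appendix.

## 2 The Question and Some Preliminaries

### 2.1 The Algorithm and Its Standing Assumptions

Write $\operatorname{prox}^\sigma_t(x)=\operatorname{argmin}_u\{\sigma(u)+\frac t2\|u-x\|^2\}$. Given $\gamma_1,\gamma_2>1$, PALM generates $z^k=(x^k,y^k)$ by

$$x^{k+1}\in\operatorname{prox}^f_{c_k}\Big(x^k-\tfrac1{c_k}\nabla_xH(x^k,y^k)\Big),\qquad c_k=\gamma_1L_1(y^k),$$

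$$y^{k+1}\in\operatorname{prox}^g_{d_k}\Big(y^k-\tfrac1{d_k}\nabla_yH(x^{k+1},y^k)\Big),\qquad d_k=\gamma_2L_2(x^{k+1}).$$

We collect the hypotheses of [8] in one statement.

**Assumption A.** (i) The functions $f,g$ are proper and lower semicontinuous, $H$ is $C^1$, and $f,g,\Psi$ are bounded below.

(ii) The maps $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ are Lipschitz with moduli $L_1(y)$ and $L_2(x)$. Along the iterates, these moduli stay between two positive constants.

(iii) The gradient $\nabla H$ is Lipschitz on bounded sets.

A proper lower semicontinuous function $\sigma$ is a *KL function* if the following holds at each $\bar u$ where the limiting subdifferential $\partial\sigma$ is nonempty. There are $\epsilon>0$ and a continuous concave function $\zeta$ on $[0,\epsilon)$, with $\zeta(0)=0$ and with a positive continuous derivative on $(0,\epsilon)$, such that

$$\zeta'(\sigma(u)-\sigma(\bar u))\operatorname{dist}(0,\partial\sigma(u))\ge1$$

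for all $u$ near $\bar u$ with $0<\sigma(u)-\sigma(\bar u)<\epsilon$.

**Theorem 2.1** ([8, Theorem 3.1]). *If Assumption A holds and $\Psi$ is a KL function, then every bounded PALM sequence satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$ and converges to a critical point of $\Psi$.*

When $f=g=0$ and $H$ does not depend on $y$, PALM with constant moduli is the gradient method

$$x^{k+1}=x^k-\eta\nabla H(x^k),\tag{2.1}$$

with $\eta=1/(\gamma_1L_1)$. If $H$ has compact support, every sequence (2.1) is bounded.

### 2.2 Problems Built from a Family of Smooth Functions

Let $\mathcal F$ be a family of $C^\infty$ functions $\varphi:\mathbb R^k\to\mathbb R$, where $k$ may depend on $\varphi$.

**Definition 2.1** ($\mathcal F$-algebraic functions). A function $\sigma:\mathbb R^d\to(-\infty,+\infty]$ is *$\mathcal F$-algebraic* if

$$\sigma(z)=S\big(z,\varphi_1(A_1z),\dots,\varphi_q(A_qz)\big),$$

where $S$ is semi-algebraic, $\varphi_j\in\mathcal F$, and the maps $A_j$ are affine.

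We denote by $\mathcal A_d$ the algebra of those functions for which $S$ is a polynomial. We denote by $\mathcal D_d$ the larger algebra in which the $\varphi_j$ may also be partial derivatives, of any order, of members of $\mathcal F$. The algebra $\mathcal D_d$ is closed under differentiation and is used only in the proofs.

### 2.3 Tame Families

A *structure* is a collection of subsets of the spaces $\mathbb R^d$ that contains the semi-algebraic sets and is closed under Boolean operations, products and projections. Its members are called *definable*, and so are functions with definable graphs. The structure is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals; see [9].

**Definition 2.2** (Tame families). Let $\mathbb R_{\mathcal F}$ be the smallest structure in which the restrictions of all $\varphi\in\mathcal F$ to all cubes $[-j,j]^k$, $j\in\mathbb N$, are definable. We call $\mathcal F$ *tame* if $\mathbb R_{\mathcal F}$ is o-minimal.

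The restriction to cubes reflects the fact that only bounded sequences are considered. Every family of real analytic functions is tame. So is a generic $C^\infty$ function, by a theorem of Le Gal [14].

## 3 Convergence Forces Tameness

### 3.1 An Informal Plan of the Proof

A zero of a smooth map $W:\mathbb R^d\to\mathbb R^d$ is *regular* if the Jacobian matrix $W'$ is invertible there. The following notion links the geometry with the algorithm.

**Definition 3.1** (Cascades). A $C^1$ function $h:\mathbb R^d\to\mathbb R$ *has a cascade* if there are a bounded sequence $\{u_n\}$ and positive numbers $v_n\to0$ with the following properties. Put $r_n=v_n^{2/3}$, and let $B_n$ be the closed ball with center $u_n$ and radius $3r_n$. Then

$$v_n/2\le h(u)\le2v_n\qquad\text{for }u\in B_n,\tag{3.1}$$

$$\langle\nabla h(u),u-u_n\rangle\le-v_n^{1/6}\|u-u_n\|^2\qquad\text{for }r_n\le\|u-u_n\|\le3r_n.\tag{3.2}$$

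The proof has three steps.

(i) **Regular zeros.** If $\mathcal F$ is not tame, some map with components in $\mathcal D_d$ has infinitely many regular zeros in a bounded set.

(ii) **A cascade.** From such a map we build an element of $\mathcal A_{d+1}$ that has a cascade.

(iii) **A divergent sequence.** Two copies of the variable of $h$ take turns occupying lower and lower peaks. The copy sitting on a peak supplies the energy that turns a dial through half a revolution and carries the other copy to the next peak. The dial never stops.

### 3.2 Counting Regular Zeros

Consider the following finiteness property.

**(F)** For every $d$, each map $\mathbb R^d\to\mathbb R^d$ with components in $\mathcal D_d$ has finitely many regular zeros in each bounded set.

We show that (F) implies tameness. The counting arguments below follow the methods of Milnor [16], Khovanskii [11] and Wilkie [20].

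**Lemma 3.1** (Uniformity in parameters). *Assume (F). Let $W:\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ have components in $\mathcal D_{d+k}$, and let $\rho>0$. The number of regular zeros of $W(\cdot,p)$ in $\{\|w\|<\rho\}$ is bounded uniformly for $\|p\|<\rho$.*

*Proof.* We use induction on $k$, for all $d$ and $\rho$ at once. The case $k=0$ is (F). For $k\ge1$, write $p=(t,q)$ with $t\in\mathbb R$, and set

$$J=\det\partial_wW,\qquad b=J^2(\rho^2-\|w\|^2)(\rho^2-t^2).$$

The set $\mathcal M=\{W=0,\ J\ne0,\ \|w\|<\rho,\ |t|<\rho\}$ is a manifold with local coordinates $(t,q)$. Let $\mathcal M_q$ be its slice at $q$. On each connected component of this curve, $t$ is a local coordinate and hence is injective. The number of zeros to be counted at $(t,q)$ is therefore at most the number of components of $\mathcal M_q$.

The vector field

$$X=J\,\partial_t-\big\langle\operatorname{adj}(\partial_wW)\,\partial_tW,\nabla_w\big\rangle$$

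has coefficients in $\mathcal D_{d+k}$. It is tangent to $\mathcal M$ and equals $J\partial_t$ in the local coordinates. In those coordinates, $\lambda:=Xb/(Jb)$ equals $\partial_t\log b$. Apply Sard's theorem to $(\lambda,q):\mathcal M\to\mathbb R^k$. By Fubini's theorem, we can fix $c\in\mathbb R$ such that $(c,q)$ is a regular value for almost every $q$.

The sets $\mathcal M_q\cap\{b\ge\epsilon\}$, $\epsilon>0$, are compact. Hence $be^{-ct}$ attains a maximum on each component of $\mathcal M_q$, and $\lambda=c$ at that point. If $(c,q)$ is a regular value, the point is a regular zero of

$$(w,t)\mapsto(W,\ Xb-cJb).$$

This map has only $k-1$ parameters, so the induction hypothesis gives a uniform bound for almost every $q$. Regular zeros persist under small changes of $q$, so the same bound holds for every $q$. □

**Lemma 3.2** (Components of compact zero sets). *Assume (F), and let $h\in\mathcal D_{d+k}$. Suppose that the zero sets $Z_p$ of $h(\cdot,p)$ lie in a fixed ball as $p$ ranges over a bounded set. Then their numbers of connected components are uniformly bounded.*

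*Proof.* Suppose $Z_p$ has at least $N$ components. Then it is the union of $N$ disjoint nonempty compact sets. Choose open neighborhoods of these sets, within distance one of them and with disjoint closures. On their boundaries, $h(\cdot,p)^2$ is bounded away from zero.

For small $c\in\mathbb R^d$, the function $h(\cdot,p)^2-\langle c,\cdot\rangle$ therefore has a local minimizer in each neighborhood. By Sard's theorem, we may take $c$ to be a regular value of $\nabla_w(h^2)(\cdot,p)$. Then $\nabla_w(h^2)-c$ has at least $N$ regular zeros. Lemma 3.1, with parameters $(p,c)$, bounds $N$. □

**Proposition 3.1** (A criterion for tameness). *If (F) holds, then $\mathcal F$ is tame.*

*Proof.* The function $\kappa(t)=2t/(1+t^2)$ maps $\mathbb R$ onto $[-1,1]$. Thus $\mathbb R_{\mathcal F}$ is generated by the everywhere defined $C^\infty$ functions

$$\tilde\varphi(x)=\varphi\big(j\kappa(x_1),\dots,j\kappa(x_k)\big),\qquad\varphi\in\mathcal F,\ j\in\mathbb N.$$

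We verify the hypothesis of Theorem 5.2 for these functions.

Take a quantifier-free formula with parameters. Introduce a variable for each parameter and each subterm. Express inequalities by equations with additional variables, conjunctions by sums of squares, and disjunctions by products. The set defined by the formula becomes a projection of

$$Z=\big\{x\in\mathbb R^m:\ P\big(x,\tilde\varphi_1(x_{I_1}),\dots,\tilde\varphi_q(x_{I_q})\big)=0\big\},$$

where the $x_{I_i}$ are tuples of coordinates. Only the coefficients of the polynomial $P$ depend on the parameters. It suffices to bound the number of components of $Z$.

Embed each coordinate line in the unit circle by $y_i=\kappa(x_i)$ and $y_i'=(1-x_i^2)/(1+x_i^2)$. Then $x_i=y_i/(1+y_i')$, and each $\tilde\varphi(x_I)$ becomes $\varphi(jy_I)$. Put $\Pi=\prod_i(1+y_i')$ and clear denominators. This identifies $Z$ homeomorphically with the subset $\{P_c=0,\ \Pi>0\}$ of the torus. Here $P_c$ is a polynomial of bounded degree in $y$, $y'$ and the values $\varphi(jy_I)$. We may normalize its coefficient vector $c$ so that $\|c\|\le1$.

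This set is the increasing union, as $\epsilon$ decreases from $1$ to $0$, of the sets $\{P_c=0,\ \Pi\ge\epsilon\}$. Each of these is a projection of the zero set of

$$P_c^2+\sum_i(y_i^2+y_i'^2-1)^2+(\Pi-\epsilon-t^2)^2$$

in the variables $(y,y',t)$. Lemma 3.2 bounds the number of components uniformly in $(c,\epsilon)$. An increasing union of sets with at most $N$ components has at most $N$ components, and the result follows. □

### 3.3 From Regular Zeros to a Cascade

The maps in (F) involve derivatives of the ingredients, which are not available in our models. We replace them by finite differences, and let the system choose its own increment.

**Proposition 3.2** (Existence of a cascade). *If $\mathcal F$ is not tame, then for some $d$ an element of $\mathcal A_{d+1}$ has a cascade.*

*Proof.* By Proposition 3.1, some map $W$ with components in $\mathcal D_d$ has a convergent sequence of distinct regular zeros $w_n$. Put $J=\det W'\in\mathcal D_d$. The limit is a nonisolated zero, so $\delta_n:=|J(w_n)|\to0$.

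Write $W$ and $J$ as polynomials in $w$ and in terms $(\partial^\nu\varphi)(Aw)$. Replace each such term by $t^{-|\nu|}(\Delta_t^\nu\varphi)(Aw)$, where $\Delta_t^\nu$ is the iterated forward difference with increment $t$. This quotient is an average of $(\partial^\nu\varphi)(Aw+te)$ over a fixed compactly supported distribution of vectors $e$. It therefore extends smoothly to $t=0$, where it equals the original term.

We obtain smooth functions $\widehat W(w,t)$ and $\widehat J(w,t)$ that reduce to $W$ and $J$ at $t=0$. Set

$$U(w,t)=\big(\widehat W(w,t),\ t-\widehat J(w,t)^4\big).$$

Finite differences evaluate $\varphi$ only at affine functions of $(w,t)$. Hence $V:=t^mU$ has components in $\mathcal A_{d+1}$ for some integer $m\ge0$.

At $(w_n,0)$ we have $\|U\|=\delta_n^4$ and

$$U'=\begin{pmatrix}W'(w_n)&O(1)\\ O(\delta_n^3)&1+O(\delta_n^3)\end{pmatrix}.$$

Thus $|\det U'|=\delta_n+O(\delta_n^3)$, and $\|(U')^{-1}\|=O(1/\delta_n)$ by Cramer's rule. For large $n$, the map $u\mapsto u-U'(w_n,0)^{-1}U(u)$ is consequently a contraction of a ball of radius $O(\delta_n^3)$ about $(w_n,0)$ into itself. Its fixed point $u_n$ is a zero of $U$.

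The last coordinate of $u_n$ is $t_n=\widehat J(u_n)^4=\delta_n^4(1+o(1))$, and $\|U'(u_n)^{-1}\|=O(1/\delta_n)$. With $\mu=m+1$, it follows that for large $n$

$$V(u_n)=0,\qquad\|V'(u_n)e\|\ge t_n^\mu\|e\|\quad\text{for all }e.$$

Now define

$$h(w,t)=t^{12\mu}-\|V(w,t)\|^2,\qquad v_n=t_n^{12\mu},$$

so that $r_n=t_n^{8\mu}$ and $v_n^{1/6}=t_n^{2\mu}$. On $B_n$ we have $t=t_n(1+o(1))$ and $\|V\|^2=O(r_n^2)=o(v_n)$. This gives (3.1). For $r_n\le\|e\|\le3r_n$, Taylor's formula gives

$$\begin{aligned}\langle\nabla h(u_n+e),e\rangle&=-2\|V'(u_n)e\|^2+O(\|e\|^3)+O(t_n^{12\mu-1}\|e\|)\\&\le\big(-2t_n^{2\mu}+O(t_n^{8\mu})+O(t_n^{4\mu-1})\big)\|e\|^2.\end{aligned}$$

Since $4\mu-1>2\mu$, inequality (3.2) holds for large $n$. □

### 3.4 A Gradient Sequence That Never Settles

This subsection is independent of the family $\mathcal F$.

**Proposition 3.3** (A divergent gradient sequence). *Let $2\le\ell<\infty$, and let $h\in C^\ell(\mathbb R^d)$ have a cascade. Write $x=(\xi,w,a,w',a')\in\mathbb R^2\times(\mathbb R^d)^4$. There is a semi-algebraic function $S$ such that*

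$$H(x)=S\big(x,h(w),h(w')\big)$$

*is of class $C^\ell$, has compact support, and admits a nonconvergent sequence (2.1) for every $\eta>0$.*

**The objective.** Fix $R$ such that every $B_n$ lies in the open ball of radius $R/4$ about the origin. The variable $\xi$ is the dial. We measure its angle $s$ in units for which one revolution has length $20$:

$$\xi=\|\xi\|\big(\cos(\pi s/10),\ \sin(\pi s/10)\big).$$

Choose $C^\ell$ functions $\alpha,\chi,\beta,\psi$ on $\mathbb R$ as follows.

(a) The function $\alpha\ge0$ vanishes outside $[0,13]$. Moreover, $\alpha'=0$ on $[6,7]$ and $\alpha'<0$ on $(1,6)\cup(7,13)$.

(b) The functions $\chi\ge0$ and $\beta$ vanish outside $[4,9]$. On $[5,8]$ we have $\chi=1$ and $\beta'<0$.

(c) The function $\psi$ is semi-algebraic and nondecreasing. It satisfies $\psi(t)=t$ for $t\le R^2$ and is constant for $t\ge2R^2$.

On $[0,13]$, take $\alpha,\chi,\beta$ to be piecewise polynomials in the stereographic coordinate of the circle with pole at $s=16$. Their $20$-periodic versions are then semi-algebraic functions of $\xi\ne0$. Define

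$$G(\tau,w,a,D)=\alpha(\tau)h(w)+\chi(\tau)h(w)^2\big(\|w-a\|^2-\psi(\|D\|^2)\big)+\beta(\tau)h(w)^3$$

and

$$H(x)=\omega(x)\Big[\sum_{n\text{ even}}G(s-10n,w,a,w'-a')+\sum_{n\text{ odd}}G(s-10n,w',a',w-a)\Big].\tag{3.3}$$

The sums run over $\mathbb Z$. The cutoff $\omega$ is semi-algebraic and $C^\ell$, with compact support in $\{\xi\ne0\}$. It equals $1$ near the set where $1\le\|\xi\|\le2$ and the other four variables have norm at most $3R$. Thus $H$ has the required form and regularity.

The first term of $G$ turns the dial, except on the plateau $[6,7]$, where the third term turns it far more slowly. This gives the middle term time to act. It pulls $a$ to the occupied peak, and it pushes the other two variables apart.

Fix $\eta>0$. Below, $c$ and $C$ denote positive constants depending only on $\eta$, $R$ and the functions in (a)–(c). A subsequence of a cascade is a cascade, so we may assume

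$$v_0\le\epsilon,\qquad v_{n+1}\le\epsilon v_n,$$

where $\epsilon$ is as small as we wish in terms of these constants. This does not change $H$.

**An auxiliary system.** We first give each half revolution its own variables. An *input* consists, for each $n\ge0$, of an arbitrary sequence $\{w_n^k\}_{k\ge0}$ in $B_n$ and two vectors with $\|a_n^0\|\le3R$ and $\|D_n^0\|\le r_n$. The notation $G_n^k$ indicates evaluation at $(s^k-10n,w_n^k,a_n^k,D_n^k)$. Put

$$P^k=-\sum_{n\ge0}\partial_\tau G_n^k,\qquad\theta_n^k=2\eta\,\chi(s^k-10n)\,h(w_n^k)^2.$$

Starting from the unit vector $\xi^0$ with angle $s^0=3$, define

$$\xi^{k+1}=\xi^k+\eta P^k\nabla s(\xi^k),\tag{3.4}$$

$$a_n^{k+1}=a_n^k-\eta\nabla_aG_n^k=(1-\theta_n^k)a_n^k+\theta_n^kw_n^k,\tag{3.5}$$

$$D_n^{k+1}=D_n^k-2\eta\nabla_DG_n^k=\big(1+2\theta_n^k\psi'(\|D_n^k\|^2)\big)D_n^k.\tag{3.6}$$

The step in (3.4) is orthogonal to $\xi^k$. It turns the dial through the angle

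$$\vartheta^k=\arctan\frac{10\eta P^k}{\pi\|\xi^k\|^2},\qquad\text{and}\qquad\|\xi^{k+1}\|=\frac{\|\xi^k\|}{\cos\vartheta^k}.\tag{3.7}$$

We regard $s^k$ as a real number by setting $s^{k+1}=s^k+10\vartheta^k/\pi$.

**Lemma 3.3** (Motion of the dial). *For every input, the following assertions hold.*

(i) *We have $\|a_n^k\|\le3R$, $\|D_n^k\|\le2R$ and $1\le\|\xi^k\|\le2$.*

(ii) *We have $0<s^{k+1}-s^k<1$. There are integers $T_n$, independent of the input, such that $s^{T_n}>10n+13$.*

(iii) *At least $c/v_n$ indices $k$ satisfy $s^k-10n\in(9,10]$. Moreover, $\sum_k\theta_n^k\ge c/v_n$.*

*Proof.* By (3.1), $0\le\theta_n^k\le Cv_n^2\le1$. Thus (3.5) is a convex combination, which gives the bound on $a_n^k$. The factor in (3.6) is at most $\sqrt2$, and it equals $1$ once $\|D_n^k\|\ge\sqrt2R$. This gives the bound on $D_n^k$.

Suppose that $\tau=s^k-10n\in[3,13]$ for some $n\ge0$. We distinguish four cases.

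- If $\tau\in[3,5]\cup[8,10]$, only the term of index $n$ contributes, and $-\alpha'(\tau)\ge c$. Hence $P^k\ge cv_n-Cv_n^2$.
- If $\tau\in[5,8]$, then $P^k=-\alpha'(\tau)h(w_n^k)-\beta'(\tau)h(w_n^k)^3\ge cv_n^3$. On $[6,7]$ we also have $P^k\le Cv_n^3$.
- If $\tau\in[10,12]$, then $P^k=-\alpha'(\tau)h(w_n^k)-\alpha'(\tau-10)h(w_{n+1}^k)\ge cv_n-Cv_{n+1}$.
- If $\tau\in[12,13]$, the same formula gives $P^k\ge cv_{n+1}$.

In every case,

$$cv_{n+1}^3\le P^k\le Cv_n.\tag{3.8}$$

It follows by induction that $s^k$ increases. By (3.7), $\|\xi^k\|\ge1$, so $0<\vartheta^k\le Cv_n$ on the interval considered. The angles $\vartheta^k$ belonging to that interval sum to at most $2\pi$. Therefore

$$\log\|\xi^k\|\le\sum_j(\vartheta^j)^2\le C\sum_nv_n\le\log2.$$

This proves (i). It also gives $cP^k\le s^{k+1}-s^k\le CP^k$, so (ii) and the first part of (iii) follow from (3.8).

Finally, the dial enters $10n+[6,7]$ within distance $Cv_n$ of the left endpoint. It then needs at least $c/v_n^3$ steps to cross this interval. At each of these steps $\theta_n^k\ge\eta v_n^2/2$, which proves the second part of (iii). □

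For $k\ge T_n$, the gradient of $G_n^k$ vanishes. We write $a_n^\infty=a_n^{T_n}$ and $D_n^\infty=D_n^{T_n}$ for the final values, and set

$$a_{-1}^\infty=0,\qquad m_n=a_{n-1}^\infty+\tfrac12D_n^0.$$

We next choose the input so that the pieces fit together. Expanding variables are solved for backward in time and contracting variables forward, as in the method of covering relations [21].

**Lemma 3.4** (A consistent input). *There is an input such that, for all $n,k\ge0$,*

$$w_n^{k+1}=w_n^k-\eta\nabla_wG_n^k,\tag{3.9}$$

$$w_n^{T_n}=a_n^\infty+D_{n+1}^0,\qquad\|a_n^\infty-u_n\|\le2r_n,\tag{3.10}$$

$$w_{n+1}^0=m_n+\tfrac12D_n^\infty,\qquad a_{n+1}^0=m_n-\tfrac12D_n^\infty.\tag{3.11}$$

*Proof.* Consider the inputs with $a_0^0=0$ and $w_n^k=w_n^{T_n}$ for $k\ge T_n$. They form a countable product of closed balls, which is convex and compact in the product topology. Let $\pi_n$ be the projection onto $B_n$, and let $\pi_n'$ be the projection onto the ball of radius $r_n$ about $0$. Put

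$$E_n=m_n+\tfrac12D_n^\infty-w_{n+1}^0.$$

Define a map on this product by the simultaneous replacements

$$\begin{aligned}w_n^k&\leftarrow\pi_n\big(w_n^{k+1}+\eta\nabla_wG_n^k\big)\qquad(k<T_n),\\ w_n^{T_n}&\leftarrow\pi_n\big(a_n^\infty+D_{n+1}^0\big),\\ D_n^0&\leftarrow\pi_n'\big(D_n^0-E_n\big),\\ a_{n+1}^0&\leftarrow w_{n+1}^0-D_n^\infty.\end{aligned}$$

By Lemma 3.3(i), it maps the product into itself. Each new coordinate depends continuously on finitely many old ones, because the $T_n$ are fixed and $s^k\le3+k$. The Schauder-Tychonoff theorem gives a fixed point. We show that no projection is active there.

*Proof of (3.9).* With $Q=\|w-a\|^2-\psi(\|D\|^2)$, we have

$$\nabla_wG=(\alpha+2\chi hQ+3\beta h^2)\nabla h+2\chi h^2(w-a).$$

Since $\alpha>0$ on $[4,9]$, we have $\chi+|\beta|\le C\alpha$. Along the auxiliary system, the coefficient of $\nabla h$ is therefore at least $\alpha/2$, and the last term has norm at most $C\alpha v_n^2$. Write $\rho^k=\|w_n^k-u_n\|$. If $\rho^k\ge r_n$, then $v_n^2\rho^k\le v_n^{4/3}(\rho^k)^2$, and (3.2) yields

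$$\langle-\nabla_wG_n^k,\ w_n^k-u_n\rangle\ge\tfrac14\alpha(s^k-10n)\,v_n^{1/6}(\rho^k)^2\ge0.\tag{3.12}$$

Suppose the projection defining $w_n^k$, $k<T_n$, is active. Then $\rho^k=3r_n$ and

$$w_n^{k+1}-u_n=(1+\lambda)(w_n^k-u_n)-\eta\nabla_wG_n^k$$

for some $\lambda>0$. By (3.12), this puts $w_n^{k+1}$ outside $B_n$, a contradiction. Thus (3.9) holds for $k<T_n$. It is trivial for $k\ge T_n$.

*Proof of (3.10).* By (3.9) and (3.12), whenever $\rho^k\ge r_n$ we have

$$\rho^{k+1}\ge\big(1+\tfrac\eta4\alpha(s^k-10n)v_n^{1/6}\big)\rho^k.$$

Suppose $\rho^k\ge r_n$ at an index with $s^k-10n\le9$. Then $\rho^k$ is nondecreasing from that index on. By Lemma 3.3(iii), the passage through $10n+(9,10]$ multiplies it by at least $(1+cv_n^{1/6})^{c/v_n}>3$. This is impossible in $B_n$.

Hence $\rho^k<r_n$ whenever $\theta_n^k\ne0$. From (3.5) and Lemma 3.3(iii),

$$\|a_n^\infty-u_n\|\le r_n+4R\prod_k(1-\theta_n^k)\le r_n+4Re^{-c/v_n}\le2r_n.$$

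Since $\|D_{n+1}^0\|\le r_n$, the point $a_n^\infty+D_{n+1}^0$ lies in $B_n$. This proves (3.10).

*Proof of (3.11).* Suppose $E_n\ne0$. The fixed point equation then forces $\|D_n^0\|=r_n$ and $E_n=-\lambda D_n^0$ with $\lambda>0$. By (3.6), $D_n^\infty$ is a positive multiple of $D_n^0$. Its norm is at least $R$, because otherwise $\psi'=1$ at every step and

$$\|D_n^\infty\|=r_n\prod_k(1+2\theta_n^k)\ge r_ne^{c/v_n}>R.$$

By (3.10), $m_n\in B_{n-1}$ for $n\ge1$, while $\|m_0\|\le r_0$. Thus $\|m_n-w_{n+1}^0\|<R/2$. It follows that $\langle E_n,D_n^0\rangle>0$, a contradiction. So $E_n=0$, and the last replacement gives the second equality in (3.11). □

*Proof of Proposition 3.3.* Take the input of Lemma 3.4. Call $(w,a)$ the even pair and $(w',a')$ the odd pair. Define $x^k$ by taking $\xi^k$ from (3.4) and applying two rules for each $n\ge0$.

- While $s^k-10n\in[-1,14]$, the pair with the parity of $n$ equals $(w_n^k,a_n^k)$.
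- While $s^k-10n\in[3,10]$, the other pair equals $(m_n+\frac12D_n^k,\ m_n-\frac12D_n^k)$.

For each pair, these intervals cover $[3,\infty)$. They overlap on intervals of length one, where the quantities involved are at rest and the two rules agree by (3.10) and (3.11). Since $s^{k+1}-s^k<1$, any two consecutive values of a pair are given by a common rule.

By Lemma 3.3(i) and the bound $\|m_n\|<R/4$, the cutoff $\omega$ equals $1$ near every $x^k$. The function $G$ depends on $(w,a)$ only for $\tau\in(0,13)$, and on $D$ only for $\tau\in(4,9)$. The terms of negative index in (3.3) vanish with their gradients for $s\ge3$.

Consequently, (3.4) is the gradient step for $\xi$. Under the first rule, (3.9) and (3.5) are the gradient steps for the pair. Under the second rule, $H$ depends on the pair only through its difference. A gradient step then preserves the midpoint and changes the difference as in (3.6).

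Thus $\{x^k\}$ satisfies (2.1). By Lemma 3.3, $\|\xi^k\|\ge1$, and $s^k\to\infty$ with increments smaller than one. The sequence does not converge. □

### 3.5 The Characterization

We can now answer the question of the Introduction.

**Theorem 3.1** (Convergence is equivalent to tameness). *Let $\mathcal F$ be a family of $C^\infty$ functions, and let $2\le\ell<\infty$. The following assertions are equivalent.*

(i) *The family $\mathcal F$ is tame.*

(ii) *Every proper lower semicontinuous $\mathcal F$-algebraic function is a KL function.*

(iii) *For all $\mathcal F$-algebraic $f,g,H$, every bounded PALM sequence for which Assumption A holds has finite length.*

(iv) *Every sequence as in (iii) converges.*

(v) *For every compactly supported $\mathcal F$-algebraic function $H$ of class $C^\ell$, there is a step size $\eta>0$ for which all sequences (2.1) converge.*

(vi) *For every $d$, each $h\in\mathcal A_d$ takes finitely many values at its critical points in any bounded set.*

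*Proof.* (i)⇒(ii). Let $\sigma$ be such a function. Adding to it the indicator function of a large closed ball gives a function definable in $\mathbb R_{\mathcal F}$. The KL property is local, so Theorem 5.1 applies.

(ii)⇒(iii). The function $\Psi$ is $\mathcal F$-algebraic, and we use Theorem 2.1.

(iii)⇒(iv) is clear, and (iv)⇒(v) holds because (2.1) is an instance of PALM for small $\eta$.

(v)⇒(i). If $\mathcal F$ is not tame, Proposition 3.2 gives $h\in\mathcal A_{d+1}$ with a cascade. The function $H$ of Proposition 3.3 is then $\mathcal F$-algebraic and contradicts (v).

(ii)⇒(vi). Otherwise some $h\in\mathcal A_d$ has a convergent sequence of critical points with distinct values. Then $h$ or $-h$ violates the KL inequality at the limit.

(vi)⇒(i). If $\mathcal F$ is not tame, take $h$ from Proposition 3.2. By (3.2), its maximum over $B_n$ is attained in the interior. By (3.1), these maxima give infinitely many critical values. □

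**Remark 3.1.** (i) The theorem concerns the whole class of problems built from $\mathcal F$. PALM may of course converge on an individual problem that is not tame.

(ii) The divergent sequence comes from a fixed point argument. We do not claim that divergence occurs for an open set of starting points.

### 3.6 Extension to Nonsmooth Ingredients

Infinite differentiability was used in Sections 3.2 and 3.3. We do not know whether Theorem 3.1 holds for ingredients of finite smoothness. A converse does hold without any smoothness if the class of data is closed under all first-order operations. Such operations include the suprema and infima listed in [8, Example 5.1].

**Theorem 3.2** (Arbitrary structures). *Let $\mathcal S$ be a structure, and let $2\le\ell<\infty$. The following assertions are equivalent.*

(i) *The closed sets of $\mathcal S$ generate an o-minimal structure.*

(ii) *For all definable $f,g,H$, every bounded PALM sequence for which Assumption A holds has finite length.*

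(iii) *For every compactly supported definable function $H$ of class $C^\ell$, there is a step size for which all sequences (2.1) converge.*

*Proof.* The epigraph of $\Psi$ is closed and definable. Hence (i) implies (ii) by Theorems 5.1 and 2.1. As before, (ii) implies (iii).

Suppose that (i) fails. By Theorem 5.3, some definable open set $O\subset\mathbb R$ has infinitely many components. After a semi-algebraic homeomorphism, we may assume $O\subset(0,1)$. For $t\in O$, let $m$ and $\delta$ be the midpoint and the length of the component containing $t$. Both are definable functions of $t$.

Take a semi-algebraic $C^\ell$ function $b$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Define

$$h(t)=\big(\delta^{6\ell}-\delta^\ell(t-m)^2\big)\,b\Big(\frac{t-m}{\delta}\Big)\quad\text{on }O,\qquad h=0\quad\text{elsewhere}.$$

Each component contributes a function of $C^\ell$ norm $O(\delta^2)$. These norms are summable, so $h$ is a definable $C^\ell$ function. Take distinct, sufficiently short components, with midpoints $u_n$ and lengths $\delta_n$. Then (3.1) and (3.2) hold with $v_n=\delta_n^{6\ell}$. Proposition 3.3 now contradicts (iii). □

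## 4 An Application to the Assembly of Models

Call a family $\mathcal F$ of $C^\infty$ functions *safe* if it satisfies assertion (v) of Theorem 3.1. This is a weak requirement: it involves only unconstrained smooth problems, and the step size may depend on the problem. It nevertheless gives convergence on a much larger class.

**Corollary 4.1** (Self-improvement). *Let $\mathcal F$ be safe. Suppose that the restriction of $\Psi$ to each ball is definable in the structure generated by $\mathbb R_{\mathcal F}$ and the exponential function. Then every bounded PALM sequence for which Assumption A holds has finite length and converges to a critical point.*

*Proof.* The structure is o-minimal by Theorems 3.1 and 5.4. Apply Theorems 5.1 and 2.1. □

Thus a safe family can be enlarged by derivatives, nested compositions, partial minimization over compact semi-algebraic sets, logarithms and all the $\ell_p$ norms of [8, Example 5.3]. None of these operations appears in the definition of safety.

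On the other hand, safety cannot be checked one ingredient at a time, even for convex ingredients. This follows from the incompatible o-minimal structures of Rolin, Speissegger and Wilkie [18].

**Corollary 4.2** (There is no largest safe family). *There are strongly convex $C^\infty$ functions $\varphi_1,\varphi_2$ on $\mathbb R$ such that $\{\varphi_1\}$ and $\{\varphi_2\}$ are safe, while $\{\varphi_1,\varphi_2\}$ is not.*

*Proof.* Let $F(t)=e^{-1/t^2}\sin(1/t)$, with $F(0)=0$. Write $F=F_1+F_2$ on $[-1,1]$ as in Theorem 5.5, and put

$$\varphi_i(t)=F_i\Big(\frac{2t}{1+t^2}\Big)+Kt^2.$$

For large $K$, both functions are strongly convex. Each is tame on its own. The function $\varphi_1+\varphi_2-2Kt^2$ has infinitely many isolated zeros in $[-1,1]$, so the pair is not tame. The result follows from Theorem 3.1. □

## 5 Appendix: O-minimality Results

We state here the published results used above.

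**Theorem 5.1** ([5, 12]; see [2] for this form). *A proper lower semicontinuous function definable in an o-minimal structure is a KL function.*

The next result is a consequence of Wilkie's theorem of the complement. A *quantifier-free formula* is a Boolean combination of equations and inequalities between terms. Terms are built from variables and real constants by ring operations and by the given functions.

**Theorem 5.2** ([20]; see also [4]). *Let $\mathcal G$ be a family of $C^\infty$ functions, each defined on a whole Euclidean space. Suppose that, for every quantifier-free formula $\Theta(x,p)$ over $\mathcal G$, the number of connected components of $\{x:\Theta(x,p)\}$ is bounded independently of $p$. Then $\mathcal G$ generates an o-minimal structure.*

**Theorem 5.3** ([15]). *If every open subset of $\mathbb R$ definable in a structure has finitely many components, then the closed definable sets generate an o-minimal structure.*

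**Theorem 5.4** ([19]). *The structure generated by an o-minimal structure and the exponential function is o-minimal.*

**Theorem 5.5** ([18]). *Every $C^\infty$ function on a neighborhood of $[-1,1]$ is, on $[-1,1]$, the sum of two $C^\infty$ functions, each definable in some o-minimal structure.*
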